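\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sequential monitoring under stationarity alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far changepoint monitoring can be made robust to the regimes before and after the break. We ask for a rule whose probability of a false alarm is at most $a$, in finite samples, for every strictly stationary sequence, and which detects every change between two ergodic laws with probability tending to one. There are no mixing, moment or model assumptions. We compute the exact critical value of $a$. When the training sample $m$, the horizon $n$ and the tolerated delay $d$ are of the same order, it is the limit of $\min\{1,\max(n/d,n/(m+n))\}$. Above this value an explicit rule succeeds. Below it, no rule which detects mean shifts keeps its level, even asymptotically, on a generic Bernoulli shift. We also solve the cases where the orders differ, and find that detection within a fixed fraction of the horizon is possible if and only if $n=o(m)$. A variational formula covers general sets of break dates and deadlines. For in-sample tests, the critical level is zero if the date is known and $14/17$ under the customary $15\%$ trimming. As an application, we monitor a GARCH(1,1) sequence with logarithmic delay and without estimating it, whether it is stationary, explosive or on the boundary.
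\end{abstract}

\maketitle

\section{Introduction}

Since \citet{CSW}, the standard way to monitor a time series has been to collect a stable training sample of size $m$, follow a detector over the next $n$ periods, and stop when it crosses a boundary; see \citet{HHKS}, and \citet{AK} for a review. The boundary comes from an invariance principle, so that the guarantee on false alarms is asymptotic and depends on the memory of the data fading fast enough. This is also true of the most recent nonparametric and self-normalised procedures (\citealp{BHT}; \citealp{KS}). Finite sample guarantees are available when the observations are exchangeable or follow a Markov model (\citealp{BR}; \citealp{SR}). Such assumptions are hard to defend for financial volatility, whose persistence is often the object of the investigation.

\citet{HTW} pose the general problem of monitoring in a way that is robust both to the initial regime and to the type of change. They address it for stationary and explosive GARCH(1,1) sequences, and assume $n/m\to0$ in order to focus on early breaks. In this paper we take their problem to its limit. The null hypothesis is stationarity and nothing else, and the alternative is a change between any two ergodic laws. Explosive regimes fit into this framework once the data are replaced by their growth rates. We will see that the condition $n/m\to0$ is exactly what makes timely monitoring possible without any other assumption.

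The existing results at this level of generality are mostly negative. A break which is known to be present can be located consistently (\citealp{RR}). However, no procedure can decide, with vanishing error probabilities, whether two samples come from the same ergodic law (\citealp{R10}), and \citet[Section 1.3]{R19} accordingly lists changepoint detection among the problems that have no solution. In econometrics, \citet{PP} show that commonly used autocorrelation robust tests can have size one. These results leave open the question that matters in hypothesis testing: for which fixed levels does a valid and consistent procedure exist?

We make three contributions. First, we construct rules whose level holds in finite samples for all stationary sequences, and which are consistent against all ergodic alternatives. Second, and this is the main result, we prove that their levels cannot be improved. Suppose that a break within the horizon must be flagged within $d$ periods. If $m$, $n$ and $d$ are of the same order, the critical level is the limit of
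\begin{equation}\label{headline}
\min\left\{1,\ \max\left(\frac nd,\ \frac n{m+n}\right)\right\}.
\end{equation}
Theorem \ref{th-closed} gives it for all relative orders of $m$, $n$ and $d$, and Theorem \ref{th-general} for general sets of dates and deadlines, including in-sample tests. The lower bounds hold even if validity is required only asymptotically, for one process at a time, and consistency only against mean shifts. Third, we apply the theory to GARCH(1,1) sequences in all regimes.

Our constructions borrow several ideas. \citet{SSa,SSb} describe the possible laws of the location of the maximum of a stationary process. In the case of a common deadline, the upper bound in our Lemma \ref{l-explicit} is essentially theirs. \citet{H20} counts local maxima to test for independence under stationarity alone. Locating a break by maximising a distance between empirical laws follows \citet{RR}. \citet{A03} and \citet{AHLST} calibrate a statistic on earlier windows of the data, with asymptotic justifications, and our Lemma \ref{l-count} is a variant of the argument of \citet{Kac}. Category arguments are a classical way to show that the ergodic theorem has no rate (\citealp{JR}). To the best of our knowledge, the critical levels and the lower bounds which identify them are new.

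Section \ref{s-model} sets out the problem and the monitoring schemes, and Section \ref{s-asy} contains the main results. Section \ref{s-garch} deals with volatility regimes, and Section \ref{s-conc} concludes. Lemmas and proofs are in Appendices \ref{s-lemmas} and \ref{s-proofs}.

NOTATION. We write $|A|$ for the Lebesgue measure of $A\subset\mathbb R$, $\#A$ for the cardinality of a finite set, and $\one\{\cdot\}$ for an indicator. If $\sP$ is the law of a sequence and $g$ is a function of its first few terms, then $\sP g=\int g\,d\sP$. The minimum of the empty set is $\infty$. The finite constant $C$ may differ between occurrences.

\section{Model, assumptions, and hypothesis testing}\label{s-model}

\subsection{Hypotheses, designs and the critical level}

We observe $X_1,X_2,\ldots$ with values in $\mathbb R^p$. The null hypothesis is
\[
H_0:\ \{X_i\}\text{ is strictly stationary.}
\]
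Under the alternative there is a break at time $\nu$:
\[
H_A:\ X_i=U_i\ \text{ for }i\le\nu,\qquad X_i=V_i\ \text{ for }i>\nu.
\]
Here $\{U_i\}$ and $\{V_i\}$ are stationary and ergodic, with unknown laws $\sP\ne\sQ$. The dependence between them is arbitrary.

A \emph{design} specifies, for each value of an index $N\to\infty$, a finite set $\K_N$ of possible break dates and a deadline $T_N(\nu)>\nu$ for each $\nu\in\K_N$. We consider two families. The first is closed-ended monitoring.

\begin{assumption}\label{a-closed}
The index is $N=m$, $\K_m=\{m,\ldots,m+n\}$ and $T_m(\nu)=\nu+d$, where $n=n_m\ge0$ and $d=d_m\to\infty$ are integers. The following limits exist:
\[
\lambda=\lim\frac n{m+n}\in[0,1],\qquad \kappa=\lim\frac nd\in[0,\infty].
\]
\end{assumption}

In the second family, the tolerated delay may depend on the date.

\begin{assumption}\label{a-general}
$\K_N=\{\nu\in\mathbb N:\nu/N\in K\}$ and $T_N(\nu)=\nu+\lfloor ND(\nu/N)\rfloor$. The set $K\subset(0,\infty)$ is a union of $q$ nondegenerate compact intervals, and $D:K\to(0,\infty)$ is continuous, and monotone on each of them. We put $\theta_*=\min(\min K,\min D)$.
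\end{assumption}

For instance, $K\subset(0,1)$ and $D(\theta)=1-\theta$ describe an in-sample test based on $N$ observations.

A \emph{rule} is a sequence of stopping times $\tau_N\in\mathbb N\cup\{\infty\}$, which may use an independent randomisation. It has \emph{level} $a$ if
\begin{equation}\label{level}
P\{\tau_N<\infty\}\le a\quad\text{for every $N$ and every sequence satisfying $H_0$.}
\end{equation}
It is \emph{universally consistent} if, under every instance of $H_A$,
\begin{equation}\label{cons}
\min_{\nu\in\K_N}P\{\tau_N\le T_N(\nu)\}\to1 .
\end{equation}
For a rule of level $a$, premature alarms $\tau_N\le\nu$ contribute at most $a$ to the probability in \eqref{cons}.

The lower bounds only use the simplest changepoint model. Let $\eta_i=(\eta_{i,1},\eta_{i,2},\ldots)$, $i\in\mathbb Z$, have independent uniform entries, and let $\B$ be the Hilbert space of square integrable functions $f(\eta_0,\eta_{-1},\ldots)$. Each $f\in\B$ defines a Bernoulli shift $f_i=f(\eta_i,\eta_{i-1},\ldots)$. Let $\{\xi_i\}$ be independent standard normal variables, independent of $\{\eta_i\}$, and consider
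\begin{equation}\label{shift}
X_i=f_i+\xi_i+\Delta\one\{i>\nu\}.
\end{equation}
If $p>1$, the other coordinates are zero. We denote probabilities under \eqref{shift} by $P_{f,\Delta,\nu}$, and by $P_f$ when $\Delta=0$. A rule \emph{detects mean shifts} if, for all $f\in\B$ and $\Delta>0$,
\[
e_N(f,\Delta):=\frac1{\#\K_N}\sum_{\nu\in\K_N}P_{f,\Delta,\nu}\{\tau_N>T_N(\nu)\}\to0 .
\]
Every universally consistent rule does so. A property holds for \emph{generic} $f$ if it holds outside a countable union of nowhere dense subsets of $\B$. By Baire's theorem, it then holds on a dense set.

\begin{definition}\label{d-crit}
A design has critical level $a^*$ if:

(a) for every $a>a^*$ there is a universally consistent rule of level $a$;

(b) every rule which detects mean shifts has $\limsup_NP_f\{\tau_N<\infty\}\ge a^*$ for generic $f\in\B$.
\end{definition}

Part (a) uses strong notions of validity and consistency, and part (b) weak ones. The existence of $a^*$ is therefore part of what has to be proved.

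\subsection{Monitoring schemes}

Let $\varphi_1,\varphi_2,\ldots$ enumerate the sines and cosines of the rational linear forms in $(x_1,\ldots,x_k)$, $k\ge1$. Their integrals determine a finite signed measure on the space of sequences. Let $\G=\{g_1,g_2,\ldots\}$ be the set of their finite rational linear combinations; it contains the rational constants. For $g\in\G$ with $k$ arguments, the average over the window $(s,t]$ is
\[
\bar g(s,t)=\frac1{t-s}\sum_{i=s+1}^{t-k+1}g(X_i,\ldots,X_{i+k-1}).
\]

\medskip\noindent\textit{The location rule.} For an integer $w\ge1$, define the detector
\begin{equation}\label{score}
S_t=\sum_{j\ge1}2^{-j}\left|\bar\varphi_j(t-w,t)-\bar\varphi_j(t,t+w)\right|,\qquad t\ge w .
\end{equation}
Let $\hat\nu(T)$ be the smallest maximiser of $S_t$ over $w\le t\le T-w$; it is known at time $T$. We set
\begin{equation}\label{loc}
\tau^L_N=\min\left\{T_N(\nu):\ \nu\in\K_N,\ |\hat\nu(T_N(\nu))-\nu|<w\right\}.
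\end{equation}
There is no boundary function. The rule only asks where the detector is largest.

\medskip\noindent\textit{The backtested rule.} This rule is meant for short horizons. Let $n\ge2$. A \emph{candidate} consists of a function $g\in\G$, a number $b\in\mathbb N$, and one of the two windows $w=\lceil n/b\rceil$ and $w=\min(n,\lceil b\log n\rceil)$. We number the candidates once and for all. Candidate $j$, launched at time $s$, \emph{rings} at time $s+t$ if $w\le t\le2n$ and $\bar g(s+t-w,s+t)>0$. Let $Z^j_s$ indicate that it rings at all. We \emph{retain} candidate $j$ if
\begin{equation}\label{retain}
2n+\sum_{s=0}^{m-2n}Z^j_s\le a2^{-j}(m+1).
\end{equation}
This depends on the training sample only, and holds for finitely many $j$. The stopping time $\tau^B_m$ is the first time at which a retained candidate, launched at time $m$, rings.

\medskip\noindent\textit{The forward rule.} If very long delays are tolerated, the calibration can use later data instead. Put $Y^j_s=\one\{\bar g_j(s,s+m)>0\}$. We set $\tau^F_m=m+d$ if, for some $j$,
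\begin{equation}\label{forward}
Y^j_0=1\quad\text{and}\quad\sum_{s=0}^dY^j_s\le a2^{-j}(d+1),
\end{equation}
and $\tau^F_m=\infty$ otherwise.

\section{Finite sample bounds and asymptotics}\label{s-asy}

The results are expressed through a deterministic optimisation problem. A \emph{dissection} of $[0,L]$ is a finite sequence of distinct cuts $x_1,\ldots,x_J\in(0,L)$, made in this order. The cut $x_i$ splits one of the pieces left by $x_1,\ldots,x_{i-1}$ into a left part of length $l_i$ and a right part of length $r_i$. For $K$ and $D$ as in Assumption \ref{a-general}, put
\[
A_i=\{\theta\in K:\ \theta\le l_i,\ D(\theta)\le r_i\},\qquad O=\bigcup_{i=1}^J(x_i-A_i)\subset[0,L],
\]
and
\begin{equation}\label{cKD}
c(K,D)=\sup\frac{|O|}L ,
\end{equation}
where the supremum is over all $L>0$ and all dissections of $[0,L]$.

To interpret \eqref{cKD}, think of the cuts as jumps in the mean, each much smaller than all those made before it. An observer who starts at $x_i-\theta$, with $\theta\in A_i$, sees one dominant jump up to the deadline, and sees it at the admissible date $\theta$. Thus $O$ is the set of starting points from which an alarm is unavoidable.

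\subsection{Behaviour under the null}

\begin{theorem}\label{th-null}
We assume that $H_0$ holds.

(i) For the design of Assumption \ref{a-closed}, if $2w<\min(m,d)$, then
\[
P\{\tau^L_m<\infty\}\le\frac{n+2w}{\min(m+n,\ d-2w)} .
\]

(ii) For the design of Assumption \ref{a-general}, if $\delta\le\theta_*/4$ and $w=\lfloor\delta N\rfloor\ge1$, then
\[
P\{\tau^L_N<\infty\}\le c(K,D)+C\delta ,
\]
where $C$ depends only on $K$, $D$ and $q$.

(iii) The rules $\tau^B_m$ and $\tau^F_m$ have level $a$.
\end{theorem}

No limit is taken in Theorem \ref{th-null}, and ergodicity is not required. Parts (i) and (ii) remain true if \eqref{score} is replaced by any fixed measurable function of $X_{t-w+1},\ldots,X_{t+w}$, such as a rolling score statistic for a model that may be misspecified.

\subsection{Behaviour under the alternative}

\begin{theorem}\label{th-alt}
(i) If $w\to\infty$, $\max_\nu T_N(\nu)=O(w)$, and $w\le\min(\nu,T_N(\nu)-\nu)$ for all $\nu\in\K_N$, then $\tau^L_N$ is universally consistent.

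(ii) If $n\to\infty$ and $n/m\to0$, then under $H_A$, for every $\delta>0$,
\[
\min_{m\le\nu\le m+n}P\{\tau^B_m\le\nu+\delta n\}\to1 .
\]

(iii) Under Assumption \ref{a-closed}, if $(m+n)/d\to0$, then $\tau^F_m$ is universally consistent.
\end{theorem}

The location rule can also find small changes. For a mean shift of size $\Delta$, let $S_t$ be the absolute difference of the two adjacent moving averages. An alarm is then certain once $|\Delta|$ exceeds four times the largest error of a moving average. Under Donsker's invariance principle this error is of order $N^{-1/2}$. Under long memory it is larger, but the rule does not need to know by how much.

\subsection{The critical level}

The next two theorems are our main results.

\begin{theorem}\label{th-general}
Under Assumption \ref{a-general}, the critical level exists and equals $c(K,D)$. Suppose in addition that $D$ is nonincreasing, and that either $K$ is an interval or $\theta+D(\theta)\ge\max K$ for all $\theta\in K$. Then
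\begin{equation}\label{explicit}
c(K,D)=\min\left\{1,\ \sup_{x>0}\frac1x\max\Big(|K\cap(0,x]|,\ |\{\theta\in K:D(\theta)\le x\}|\Big)\right\}.
\end{equation}
\end{theorem}

For an in-sample test with the break fraction in $[s,t]\subset(0,1)$, formula \eqref{explicit} gives
\[
a^*=\frac{t-s}{\min(t,1-s)} .
\]
With the trimming $[0.15,0.85]$ of \citet{A93}, this is $14/17$. No choice of statistic, normalisation or bootstrap can bring the level below this value and remain consistent for all the sequences in \eqref{shift}.

The monotonicity of $D$ matters in \eqref{explicit}. Take $K=[3/4,1]\cup[3/2,7/4]$ and $D(\theta)=\theta$. Repeated halving of $[0,2^k]$ into unit pieces, with $k\to\infty$, shows that $c(K,D)\ge3/8$, whereas the right-hand side of \eqref{explicit} is $2/7$.

\begin{theorem}\label{th-closed}
Under Assumption \ref{a-closed}, the critical level exists and equals
\[
a^*=\begin{cases}
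0,&\text{if $\kappa=0$, or if $\lambda=0$ and $\kappa<\infty$},\\[2pt]
\min\{1,\max(\lambda,\kappa)\},&\text{otherwise.}
\end{cases}
\]
\end{theorem}

We draw three consequences. First, let the tolerated delay be a fixed fraction of the horizon, so that $1\le\kappa<\infty$. Then $a^*=0$ if $n/m\to0$, and $a^*=1$ if $\lambda>0$, however small $\lambda$ is. Timely monitoring is possible at every level when the horizon is short, and at no level below one otherwise. Second, the case $\kappa=\infty$ shows that the delay $\delta n$ in Theorem \ref{th-alt}(ii) cannot be replaced by any prescribed sequence $o(n)$. Third, taking $n=0$, a break at a known date can be tested at any level, consistently against all ergodic alternatives. This does not conflict with \citet{R10}, because our level is fixed and our two samples are adjacent stretches of one trajectory.

A positive critical level is not an artefact of asking for power against unusual alternatives. Suppose that a rule of level $a$ satisfies \eqref{cons} merely for independent normal data with unit variance whose mean moves from $0$ to $1$, or from $1$ to $0$. Add standard normal noise to a square wave which alternates between $0$ and $1$ every $\max(m+n,d)$ periods and has a uniformly distributed phase. The resulting sequence is stationary. With probability $(n+1)/\max(m+n,d)$ it coincides with one of these alternatives up to the deadline. Hence $a\ge\min(\lambda,\kappa)$.

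\section{Explosive volatility regimes}\label{s-garch}

For nonzero returns $y_i$, put
\begin{equation}\label{growth}
X_i=\log(y_i^2/y_{i-1}^2).
\end{equation}
If $y_i=\sigma_i\epsilon_i$ and $(\sigma_i/\sigma_{i-1},\epsilon_i)$ is stationary, then so is $X_i$. Theorem \ref{th-null} therefore applies as it stands, whether the volatility is stable or grows exponentially. The GARCH(1,1) sequence
\begin{equation}\label{garch}
y_i=\sigma_i\epsilon_i,\qquad\sigma_i^2=\omega_i+\alpha_iy_{i-1}^2+\beta_i\sigma_{i-1}^2,\qquad i\ge1,
\end{equation}
with fixed initial values and positive parameters, has this property only approximately. The next theorem shows that this is enough.

\begin{assumption}\label{a-garch}
The $\epsilon_i$, $i\in\mathbb Z$, are independent, identically distributed and unbounded, $E\epsilon_1^2=1$, and $\log\epsilon_1^2$ has a density of bounded variation.
\end{assumption}

Normal and standardised Student's $t$ innovations satisfy Assumption \ref{a-garch}. We apply the backtested rule to \eqref{growth}, using only the last $m'=\lfloor\sqrt{mn}\rfloor$ of the first $m$ values as the training sample. We keep the notation $\tau^B_m$ and the original time index.

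\begin{theorem}\label{th-garch}
We assume that Assumption \ref{a-garch} holds, $n\to\infty$ and $n/m\to0$.

(i) If the parameters in \eqref{garch} are constant, then $\limsup_mP\{\tau^B_m<\infty\}\le a$.

(ii) Suppose that they equal $(\omega_0,\alpha_0,\beta_0)$ up to time $\nu$ and $(\omega_A,\alpha_A,\beta_A)$ afterwards, with $(\alpha_A,\beta_A)\ne(\alpha_0,\beta_0)$. Then there is a constant $C$, depending on the parameters and on the law of $\epsilon_1$, such that
\[
\min_{m\le\nu\le m+n}P\{\tau^B_m\le\nu+C\log n\}\to1 .
\]
\end{theorem}

There is no restriction on the Lyapunov exponent $E\log(\alpha\epsilon_1^2+\beta)$ on either side of the break. By comparison, \citet{HTW} exclude a zero exponent, need more than four moments, and obtain a delay of order $n^{1/2}$ for a break in the middle of the horizon. On the other hand, they need neither a density nor unbounded innovations, and their asymptotic size is exact. For logarithmic delays in the monitoring of weakly dependent means, see \citet{KD}.

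\section{Conclusions and discussions}\label{s-conc}

We have found the exact cost, in false alarms, of detecting every ergodic change under stationarity alone. It depends only on the geometry of the dates and deadlines. When all time scales are comparable, asking where a detector peaks comes arbitrarily close to the best possible level. When the horizon is short, backtesting removes the cost altogether. Any procedure which operates below the critical level owes its validity or its consistency to a restriction on the dependence of the data.

Some questions remain. We have not determined whether the level $a=a^*$ is itself attainable, nor the best limiting power for $a<a^*$. Also, the class $\G$ and the weights $2^{-j}$ were chosen to be universal. We make no claim about their power in samples of moderate size, where a few detectors suited to the application would be the natural choice.

\appendix

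\section{Technical lemmas}\label{s-lemmas}

We begin with two facts on stationary sequences.

\begin{lemma}\label{l-count}
Let $Z_1,\ldots,Z_M$ be consecutive terms of a stationary sequence of zeros and ones. Then $P\{Z_M=1,\ \sum_{i\le M}Z_i\le aM\}\le a$ for all $a>0$. The same bound holds with $Z_1=1$ in place of $Z_M=1$.
\end{lemma}

\begin{proof}
Keep only the last $j$ terms of the sum and shift them. This shows that the probability is at most $P\{Z_j=1,\ \sum_{i\le j}Z_i\le aM\}$ for each $j\le M$. At most $aM$ of these $M$ events occur at once, so averaging over $j$ proves the first claim. Reversing time proves the second.
\end{proof}

\begin{lemma}\label{l-erg}
Let $\{X_i\}$ be stationary and ergodic with law $\sP$, and let $g\in\G$. If $w\to\infty$ and $T=O(w)$, then $\max_{0\le s\le T}|\bar g(s,s+w)-\sP g|\to0$ almost surely.
\end{lemma}

\begin{proof}
By Birkhoff's theorem, the partial sums of $g(X_i,\ldots,X_{i+k-1})-\sP g$ of length at most $T+w$ are uniformly $o(w)$. Up to a bounded term, $w(\bar g(s,s+w)-\sP g)$ is a difference of two such sums.
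\end{proof}

The next two lemmas concern dissections. Each set $A_i$ is a union of at most $q$ intervals.

\begin{lemma}\label{l-explicit}
Under the additional conditions of Theorem \ref{th-general}, formula \eqref{explicit} holds. In particular, for constant $D$,
\begin{equation}\label{interval}
c([s,t],D)=\min\left\{1,\frac{t-s}{\min(t,D)}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar c$ be the supremum in \eqref{explicit}, and put $K_x=\{\theta\in K:D(\theta)\le x\}$ and $\Psi(x)=\min(\bar cx,|K|)$. Both $|K\cap(0,x]|$ and $|K_x|$ are at most $\Psi(x)$. We claim that
\begin{equation}\label{potential}
|A_i|\le\Psi(l_i)+\Psi(r_i)-\Psi(l_i+r_i).
\end{equation}
If $A_i$ is empty, this is the subadditivity of $\Psi$. Otherwise, take $\theta_0\in A_i$. Points of $K$ to the left of $\theta_0$ lie in $(0,l_i]$. Points to its right lie in $K_{r_i}$, because $D$ is nonincreasing. Hence $|A_i|=|K\cap(0,l_i]|+|K_{r_i}|-|K|$, and \eqref{potential} follows.

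The right-hand side of \eqref{potential} is the amount by which the $i$th cut increases the sum of $\Psi$ over the lengths of the current pieces. After the last cut, this sum is at most $\bar cL$. Thus $|O|\le\bar cL$, and $c(K,D)\le\min(1,\bar c)$.

For the converse, cut $[0,(J+1)x]$ at the multiples of $x$, and let $J\to\infty$. If the cuts are made from left to right, then $A_i=K\cap(0,x]$ for all but a bounded number of cuts, and the sets $x_i-A_i$ are disjoint. So $c(K,D)\ge|K\cap(0,x]|/x$. If they are made from right to left, then $A_i=K_x$ for all but a bounded number of cuts. By our conditions, $K_x$ is an interval or has diameter at most $x$. In either case its translates by multiples of $x$ cover a fraction $\min(1,|K_x|/x)$ of the line.
\end{proof}

For a dissection, put $A_i^\varepsilon=\{\theta\in K:\theta\le l_i+\varepsilon,\ D(\theta)\le r_i+\varepsilon\}$. Let $O^\varepsilon$ be the set of points within distance $\varepsilon$ of $\bigcup_i(x_i-A_i^\varepsilon)$.

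\begin{lemma}\label{l-relax}
If $0<\varepsilon\le\theta_*/2$, then $|O^\varepsilon|\le(c(K,D)+C\varepsilon)L$, where $C$ depends only on $K$, $D$ and $q$.
\end{lemma}

\begin{proof}
Discard the cuts with $A_i^\varepsilon=\emptyset$. The others have $l_i,r_i\ge\theta_*/2$, so they are at least $\theta_*/2$ away from each other and from the endpoints. List them as $z_1<\cdots<z_I$, with corresponding sets $A'_1,\ldots,A'_I$. Then $I\le2L/\theta_*$, and we may assume $I\ge1$.

Dissect $[0,L+(I+1)\varepsilon]$ at the points $z_j+j\varepsilon$, keeping the original order of the cuts. Discarding cuts cannot shorten the left and right parts of the others, and the padding lengthens each by at least $\varepsilon$. Therefore
\[
\Big|\bigcup_j(z_j+j\varepsilon-A'_j)\Big|\le c(K,D)\,(L+(I+1)\varepsilon).
\]
To remove the padding, write
\[
\Big|\bigcup_j(z_j-A'_j)\Big|=\sum_j\Big|A'_j\setminus\bigcup_{k<j}(A'_k+z_j-z_k)\Big|,
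\]
and likewise for the padded points. In both sums, only indices with $j-k\le M:=2\max K/\theta_*$ matter. The padding moves each of the corresponding sets by at most $M\varepsilon$, so it changes each summand by at most $2qM^2\varepsilon$. Finally, passing to the $\varepsilon$-neighbourhood adds at most $2qI\varepsilon$ to the measure.
\end{proof}

We now turn to the lower bound. The total variation distance between two normal laws with unit variance is at most the difference of their means. Hence, if an event $E$ is determined by $X_1,\ldots,X_T$ and the randomisation,
\begin{equation}\label{continuity}
|P_{f,\Delta,\nu}(E)-P_{f',\Delta,\nu}(E)|\le T\|f-f'\| .
\end{equation}
Since $P_f\{\tau_N<\infty\}=\sup_TP_f\{\tau_N\le T\}$, it follows that the sets
\[
F(a,N_0)=\{f\in\B:\ P_f\{\tau_N<\infty\}\le a\text{ for all }N\ge N_0\}
\]
are closed. To prove part (b) of Definition \ref{d-crit}, it thus suffices to show that $F(a,N_0)$ can contain a ball only if $a\ge a^*$.

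\begin{lemma}\label{l-baire}
Suppose that a rule detects mean shifts. For every open ball $B\subset\B$, $s\in\mathbb R$, $\Delta>0$ and $\varepsilon>0$, there are an open ball $B'\subset B$ and an $N_1$ such that $e_N(f+s,\Delta)\le\varepsilon$ for all $f\in B'$ and $N\ge N_1$.
\end{lemma}

\begin{proof}
The sets $\{f:e_N(f+s,\Delta)\le\varepsilon\text{ for all }N\ge N_1\}$, $N_1\in\mathbb N$, are closed by \eqref{continuity}, and they cover $B$. By Baire's theorem, one of them has an interior point in $B$.
\end{proof}

\begin{lemma}\label{l-lower}
Under Assumption \ref{a-general}, every rule which detects mean shifts satisfies $\limsup_NP_f\{\tau_N<\infty\}\ge c(K,D)$ for generic $f$. The same holds if $N$ runs through any sequence tending to infinity.
\end{lemma}

\begin{proof}
Suppose that $F(a,N_0)$ contains an open ball $B_0$. Fix a dissection $x_1,\ldots,x_J$ of $[0,L]$ and a small $\delta>0$. We show that $a\ge|O|/L-C\delta$, where $C$ depends only on the dissection and the design. Letting $\delta\to0$ and taking the supremum over dissections then proves the lemma.

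\smallskip\noindent\textit{Step 1: the sizes of the jumps.} Write $\rho_i$ for the radius of a ball $B_i$, and $\frac12B_i$ for the concentric ball of half the radius. For $i=1,\ldots,J$ in turn, put
\[
\Delta_i=\rho_{i-1}/4,\qquad s_i=\sum_{j<i,\ x_j<x_i}\Delta_j ,
\]
and use Lemma \ref{l-baire} to choose an open ball $B_i\subset\frac12B_{i-1}$ such that
\begin{equation}\label{balls}
\sup_{f\in B_i}e_N(f+s_i,\Delta_i)\le\delta^2\quad\text{for all large }N.
\end{equation}
Since $\rho_i\le\rho_{i-1}/2$, we have $\sum_{j>i}\Delta_j<\rho_i/2$ for $0\le i\le J$. Functions which use only finitely many of the sequences $\{\eta_{t,k}\}_{t\le0}$, $k\ge1$, are dense in $\B$ by martingale convergence. Choose such a function $f^*$ in $\frac12B_J$. It belongs to $\frac12B_i$ for every $i$.

\smallskip\noindent\textit{Step 2: a stationary sequence which repeats the dissection.} Fix a large $N$, and put $w=\lfloor\delta N\rfloor$ and $\ell=\lceil NL\rceil+(2J+2)w$. Divide time into cycles by a stationary renewal process whose cycle lengths are $\ell$ or $\ell+1$ with equal probabilities. Let $o(i)$ be the position of $x_i$ when the cuts are listed from left to right. In each cycle, set
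\[
z_i=\lceil Nx_i\rceil+2o(i)w+\chi_i,\qquad 1\le i\le J,
\]
where the $\chi_i$ are uniform on $\{1,\ldots,w\}$, independent across $i$ and across cycles, and independent of the renewal process. The points $0,z_1,\ldots,z_J,\ell$ are in the same order as $0,x_1,\ldots,x_J,L$, and their distances are at least $N$ times as large.

For $t$ in a cycle which starts just after time $t_0$, put $I^i_t=\one\{t>t_0+z_i\}$. We say that a jump of type $i$ occurs at $t_0+z_i$. Define
\[
h^i_t=\sum_{j>i}\Delta_jI^j_t,\qquad0\le i\le J .
\]
The length of the current cycle, its variables $\chi_i$, and the position within it form a finite, irreducible and aperiodic Markov chain. By coupling from the past (\citealp{PW}), the stationary version of such a chain can be written as a function of the present and past terms of one sequence of independent uniform variables. We use a sequence $\{\eta_{t,k}\}$ on which $f^*$ does not depend. Then the $h^i$ belong to $\B$, the chain is independent of $f^*$, and by Step 1
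\begin{equation}\label{inballs}
f^*+h^i\in B_i,\qquad0\le i\le J .
\end{equation}
We run the rule on the stationary sequence $X_t=f^*_t+h^0_t+\xi_t$. By \eqref{inballs} with $i=0$, it stops with probability at most $a$.

\smallskip\noindent\textit{Step 3: a dominant jump forces an alarm.} For $\nu/N\in A_i$, let $E_{i,\nu}$ be the event that a jump of type $i$ occurs at $\nu$. We have $\nu\le Nl_i$ and $T_N(\nu)-\nu\le Nr_i$. So on $E_{i,\nu}$ the times $1,\ldots,T_N(\nu)$ lie in one cycle, and at these times $I^j_t=\one\{x_j<x_i\}$ for all $j<i$. Hence, on $E_{i,\nu}$ and up to time $T_N(\nu)$, the observations coincide with
\[
X'_t=f^*_t+h^i_t+s_i+\xi_t+\Delta_i\one\{t>\nu\}.
\]
The sequence $X'$ does not involve the variables $\chi_i$ of any cycle. Given $X'$, the renewal process and the randomisation, the event $E_{i,\nu}$ therefore has probability at most $1/w$. It follows that
\[
P(E_{i,\nu}\cap\{\tau_N=\infty\})\le\frac1w\,P_{f^*+h^i+s_i,\Delta_i,\nu}\{\tau_N>T_N(\nu)\}.
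\]
Let $E$ be the union of all the $E_{i,\nu}$. Summing, and using \eqref{balls} and \eqref{inballs}, we obtain
\begin{equation}\label{miss}
P(E\cap\{\tau_N=\infty\})\le J\,\frac{\#\K_N}w\,\delta^2\le C\delta .
\end{equation}

\smallskip\noindent\textit{Step 4: the probability of a dominant jump.} By the renewal reward theorem, $P(E)$ is the mean number of integers in $\bigcup_i(z_i-NA_i)\subset[0,\ell)$, divided by the mean cycle length. Each $z_i$ is within $(2J+2)w$ of $Nx_i$, and each $A_i$ consists of at most $q$ intervals. So the number of these integers is at least $N|O|-Cw$, while the mean cycle length is at most $NL+Cw$. Thus $P(E)\ge|O|/L-C\delta$. Together with \eqref{miss}, this gives $a\ge|O|/L-C\delta$.
\end{proof}

The last two lemmas concern \eqref{garch} under Assumption \ref{a-garch}. While the parameters equal $(\omega,\alpha,\beta)$, put $\mu_i=\alpha\epsilon_i^2+\beta$, $\gamma=E\log\mu_1$ and $u_i=\omega/\sigma_i^2\in(0,1]$. Then
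\begin{equation}\label{chain}
u_{i+1}=\frac{u_i}{u_i+\mu_i},\qquad X_{i+1}=\log\epsilon_{i+1}^2+\log\left(\alpha+\frac{\beta+u_i}{\epsilon_i^2}\right).
\end{equation}
We regard $u_i$ as a Markov chain on $[0,1]$. Two stationary solutions are $u_i\equiv0$ and
\[
\bar u_i=(1+\mu_{i-1}+\mu_{i-1}\mu_{i-2}+\cdots)^{-1}.
\]
The series converges almost surely if $\gamma<0$ and diverges almost surely if $\gamma\ge0$ (\citealp{N90}); in the latter case $\bar u_i=0$. Let $\sR_0(\alpha,\beta)$ and $\sR_1(\alpha,\beta)$ be the laws of $\{X_i\}$ which correspond to these two solutions. Both are stationary and ergodic.

\begin{lemma}\label{l-ident}
If $\sR_j(\alpha,\beta)=\sR_k(\alpha',\beta')$ for some $j,k\in\{0,1\}$, then $(\alpha,\beta)=(\alpha',\beta')$.
\end{lemma}

\begin{proof}
The function $z\mapsto E|\epsilon_1|^{2z}$ is analytic on $0<\operatorname{Re}z<1$, continuous on the closed strip, and not identically zero. By Schwarz reflection, it cannot vanish on a segment of the imaginary axis. So the characteristic function of $\log\epsilon_1^2$ is nonzero on a dense set, and an independent summand $\pm\log\epsilon_1^2$ can be cancelled from an equality of laws.

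By \eqref{chain}, the law of $X_{i+1}$ thus determines that of $\alpha+(\beta+u_i)/\epsilon_i^2$. Its essential infimum is $\alpha$, because $\epsilon_i$ is unbounded. Subtracting $\alpha$, taking logarithms and cancelling again, we recover the law of $\beta+u_i$. Its essential infimum is $\beta$, because $0\le u_i\le1/(1+\mu_{i-1})$.
\end{proof}

\begin{lemma}\label{l-exp}
Let $g\in\G$ satisfy $\sR_j(\alpha,\beta)g<0$ for $j=0,1$. There are $c_0>0$ and $w_0$ with the following property. If $s\ge1$, $w\ge w_0$, and the parameters equal $(\omega,\alpha,\beta)$ at times $s+1,\ldots,s+w$, then $P\{\bar g(s,s+w)\ge0\}\le e^{-c_0w}$.
\end{lemma}

\begin{proof}
For $u_1>0$, iterating $1/u_{i+1}=1+\mu_i/u_i$ and reversing the order of the innovations shows that $u_i$ converges in distribution to $\bar u_1$. The state $0$ is absorbing. Hence every invariant law is a mixture of the point mass at $0$ and the law of $\bar u_1$.

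Let $g$ have $k$ arguments. The function $\psi(u)=E[g(X_2,\ldots,X_{k+1})\mid u_1=u]$ is continuous, and the chain is Feller on a compact set. So, for any sequence of starting points, every limit point of the averaged laws of $u_1,\ldots,u_\ell$, as $\ell\to\infty$, is invariant. Therefore
\[
\limsup_{\ell\to\infty}\ \sup_{u\in[0,1]}\frac1\ell\sum_{i=1}^\ell E[\psi(u_i)\mid u_1=u]\le\max_{j=0,1}\sR_j(\alpha,\beta)g<0 .
\]
Consider a block sum $\sum_{i=t+1}^{t+\ell}g(X_{i-k+1},\ldots,X_i)$ within the window. All but $k$ of its terms depend only on $u_{t+1}$ and on the innovations after time $t$. For a fixed large $\ell$, its conditional mean given the innovations up to time $t$ is thus at most $-1$. Apart from a bounded remainder, $w\bar g(s,s+w)$ is a sum of $\lfloor(w-k+1)/\ell\rfloor$ such bounded blocks. The Azuma--Hoeffding inequality completes the proof.
\end{proof}

\section{Proofs}\label{s-proofs}

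\begin{proof}[Proof of Theorem \ref{th-null}]
Fix $M\in\mathbb N$. Call $s\in\{0,\ldots,M-1\}$ \emph{alarming} if the location rule stops when it is applied to $X_{s+1},X_{s+2},\ldots$. By stationarity, the expected number of alarming $s$ is $MP\{\tau^L_N<\infty\}$. We bound this number for every realisation.

Put $\Lambda=M+\max_\nu T_N(\nu)$. Dissect $[0,\Lambda]$ at the integers $x\in[w,\Lambda-w]$, in decreasing order of $S_x$, breaking ties from left to right. If $s$ is alarming, there are $\nu\in\K_N$ and an integer $t$ with $|t-\nu|<w$ such that $x=s+t$ is cut before all the other integers in $[s+w,s+T_N(\nu)-w]$. The left and right parts of this cut satisfy
\begin{equation}\label{clear}
l\ge t-w+1\ge\nu-2w,\qquad r\ge T_N(\nu)-w-t+1\ge T_N(\nu)-\nu-2w+2 .
\end{equation}

(i) Take $K=[m-2w,m+n]$ and $D\equiv d-2w$. By \eqref{clear}, the set $A_i$ of the cut $x$ contains $(t-w,t-w+1]$. Hence $O$ contains $[s+w-1,s+w)$. These unit intervals are disjoint for different $s$, so at most $c(K,D)\Lambda$ values of $s$ are alarming. Divide by $M$, let $M\to\infty$, and use \eqref{interval}.

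(ii) Rescale the dissection by $1/N$. By \eqref{clear}, $\nu/N$ belongs to the set $A_i^{2\delta}$ of the cut $x/N$. Since $|t-\nu|<w$, the interval $[s/N,(s+1)/N)$ lies in $O^{2\delta}$. By Lemma \ref{l-relax}, at most $(c(K,D)+C\delta)\Lambda$ values of $s$ are alarming, and we conclude as before.

(iii) If candidate $j$ is retained and rings when launched at $m$, then $Z^j_m=1$ and, by \eqref{retain}, $\sum_{s=0}^mZ^j_s\le a2^{-j}(m+1)$. By Lemma \ref{l-count}, this has probability at most $a2^{-j}$. Summing over $j$ proves the claim for $\tau^B_m$. The second statement of the lemma, applied to \eqref{forward}, proves it for $\tau^F_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-alt}]
(i) If $|t-\nu|\ge w$, the two windows in \eqref{score} lie on the same side of the break. Apply Lemma \ref{l-erg} to $\{U_i\}$, $\{V_i\}$ and each $\varphi_j$, and recall that $|\varphi_j|\le1$. We find that the maximum of $S_t$ over such $t\le T_N(\nu)$ tends to zero in probability, whereas $S_\nu$ tends to $\sum_j2^{-j}|\sP\varphi_j-\sQ\varphi_j|>0$. Both statements are uniform in $\nu$. Hence $|\hat\nu(T_N(\nu))-\nu|<w$ with probability tending to one.

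(ii) Since $\sP\ne\sQ$, there is $g\in\G$ with $\sP g<0<\sQ g$. Take $b>1/\delta$, and let $j$ be the candidate with this $g$ and $w=\lceil n/b\rceil$. For $s\le m-2n$, the variables $Z^j_s$ have a common mean, which tends to zero by Lemma \ref{l-erg}. Since $n/m\to0$, Markov's inequality shows that candidate $j$ is retained with probability tending to one. Also, $P\{\bar g(\nu,\nu+w)>0\}$ does not depend on $\nu$ and tends to one. On these two events, $\tau^B_m\le\nu+w\le\nu+\delta n$ for large $n$.

(iii) Choose $j$ with $\sP g_j>0>\sQ g_j$. Then $P\{Y^j_0=1\}\to1$, and $EY^j_s\to0$ uniformly in $s\ge m+n$. Thus $E\sum_{s=0}^dY^j_s\le m+n+o(d)=o(d)$, and \eqref{forward} holds with probability tending to one, uniformly in $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-general}]
Let $a>c(K,D)$. Use the location rule with $w=\lfloor\delta N\rfloor$, and never stop if $w=0$. For small $\delta$, this rule has level $a$ by Theorem \ref{th-null}(ii), and it is universally consistent by Theorem \ref{th-alt}(i). Part (b) of Definition \ref{d-crit} is Lemma \ref{l-lower}, and \eqref{explicit} is Lemma \ref{l-explicit}.
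\end{proof}

\begin{proof}[Proof of Theorem \ref{th-closed}]
Part (b) of Definition \ref{d-crit} is trivial when $a^*=0$. Part (a) is trivial when $a^*=1$, since we can always stop. We may also decline to stop for finitely many $m$.

\smallskip\noindent\textit{Case 1: $\lambda=0$ and $\kappa<\infty$.} Put $n'=\max\{n,\min(d,\lfloor\sqrt m\rfloor)\}$. Then $n'\to\infty$, $n'/m\to0$, and $\delta n'\le d$ for some $\delta>0$ and all large $m$. By Theorems \ref{th-null}(iii) and \ref{th-alt}(ii), the backtested rule with horizon $n'$ works at every level $a>0$.

\smallskip\noindent\textit{Case 2: $\lambda>0$ and $\kappa=0$.} Here $(m+n)/d\to0$, and the forward rule works at every level $a>0$.

\smallskip\noindent\textit{Case 3: $\lambda>0$ and $0<\kappa<\infty$.} For part (a) we may assume $\max(\lambda,\kappa)<1$, so that $m$, $n$ and $d$ are of the same order. With $w=\lfloor\delta n\rfloor$ and small $\delta$, the location rule is universally consistent. The bound in Theorem \ref{th-null}(i) tends to $\max(\lambda,\kappa)$ as $m\to\infty$ and then $\delta\to0$.

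For part (b), put $N=n$, $K=[1/\lambda-1+\varepsilon,\ 1/\lambda-\varepsilon]$ and $D\equiv1/\kappa+\varepsilon$, where $0<\varepsilon<1/2$. For large $m$, the dates of this design lie in $\{m,\ldots,m+n\}$ and make up a proportion of it which is bounded away from zero. Its deadlines are no earlier than $\nu+d$. So a rule which detects mean shifts in the original design also does so in this one. By Lemma \ref{l-lower} and \eqref{interval}, for generic $f$,
\[
\limsup_mP_f\{\tau_m<\infty\}\ge\min\left\{1,\frac{1-2\varepsilon}{\min(1/\lambda-\varepsilon,\ 1/\kappa+\varepsilon)}\right\}.
\]
Let $\varepsilon\to0$ along a sequence.

\smallskip\noindent\textit{Case 4: $\kappa=\infty$.} Suppose that a rule detects mean shifts and that $F(a,N_0)$ contains an open ball $B$. We must show that $a\ge1$. Fix $M>0$ and $\varepsilon>0$. By Lemma \ref{l-baire}, there is an open ball $B'\subset B$ on which $e_m(f,1)\le\varepsilon$ for all large $m$. Choose $f^*\in B'$ which uses only finitely many of the uniform sequences. From an unused sequence, construct independent Bernoulli variables $\zeta_t$ with mean $\pi=M/(n+1)$, and put
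\[
h_t=\zeta_t+\zeta_{t-1}+\cdots+\zeta_{t-d+1}.
\]
Since $\|h\|^2\le\pi d+(\pi d)^2\to0$, we have $f^*+h\in B'$ for large $m$.

Changing $\zeta_{\nu+1}$ from $0$ to $1$ adds $\one\{t>\nu\}$ to $h_t$ for all $t\le\nu+d$. Hence
\[
P_{f^*+h}\{\zeta_{\nu+1}=1,\ \tau_m=\infty\}\le\frac\pi{1-\pi}\,P_{f^*+h,1,\nu}\{\tau_m>\nu+d\}.
\]
We sum over $m\le\nu\le m+n$ and add the probability that all these $\zeta_{\nu+1}$ vanish. This yields
\[
1-a\le P_{f^*+h}\{\tau_m=\infty\}\le e^{-M}+\frac{M\varepsilon}{1-\pi}.
\]
Let $m\to\infty$, then $\varepsilon\to0$, and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-garch}]
(i) Put $i_0=m-m'$. The rule depends only on $y_i^2$ for $i_0\le i\le m+2n$. We couple these variables with a sequence $\tilde y_i^2=\tilde\sigma_i^2\tilde\epsilon_i^2$ whose growth rates are exactly stationary, so that the two agree with probability tending to one. The claim then follows from Theorem \ref{th-null}(iii).

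Given the past, the laws of $\log y_i^2$ and $\log\tilde y_i^2$ are translates of a density of bounded variation. Coupling them optimally at each step, we can make the conditional probability of a first disagreement at time $i$ at most $C|\log(\sigma_i^2/\tilde\sigma_i^2)|$.

Suppose that $\gamma<0$, so that $\beta<1$. Let $\tilde y$ follow \eqref{garch}, starting from the stationary value $\tilde\sigma_{i_0}^2=\omega/\bar u_{i_0}$. The difference
\[
\sigma_{i_0}^2-\tilde\sigma_{i_0}^2=\mu_1\cdots\mu_{i_0-1}(\sigma_1^2-\omega/\bar u_1)
\]
tends to zero almost surely. As long as the observations agree, $\sigma_i^2-\tilde\sigma_i^2$ equals $\beta^{i-i_0}$ times this difference, and both variances are at least $\omega$. So a disagreement has probability at most $E\min\{1,C|\sigma_{i_0}^2-\tilde\sigma_{i_0}^2|\}\to0$.

Suppose that $\gamma\ge0$. Let $\tilde y$ follow \eqref{garch} with zero intercept, starting from $\tilde\sigma_{i_0}^2=\sigma_{i_0}^2$. Its growth rates have law $\sR_0(\alpha,\beta)$. With $\Sigma_j=\sum_{k=1}^j\log\mu_k$, we have
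\[
\log\sigma_i^2\ge\log\omega+\Sigma_{i-1}-\min_{0\le j<i}\Sigma_j .
\]
Both $i_0/m$ and $(m+2n)/m$ tend to one, and $\log\mu_1$ has a finite and positive variance. Take the minimum of the right-hand side over $i_0\le i\le m+2n$ and divide it by $\sqrt m$. If $\gamma>0$, the result tends to infinity by the law of large numbers. If $\gamma=0$, Donsker's theorem shows that it converges in distribution to a positive multiple of $W(1)-\min_{t\le1}W(t)$, where $W$ is a Wiener process. This limit is positive almost surely. In both cases, $\sigma_i^2\ge m^4$ throughout the range with probability tending to one. While this bound holds and the observations agree, the inequality $\sigma_i^2\ge\beta^j\sigma_{i-j}^2$ gives
\[
0\le1-\frac{\tilde\sigma_i^2}{\sigma_i^2}=\omega\sum_{j=0}^{i-i_0-1}\frac{\beta^j}{\sigma_i^2}\le\omega\sum_{k=i_0+1}^i\frac1{\sigma_k^2}\le Cm^{-3}.
\]
So a disagreement has probability at most $Cm^{-2}+o(1)$.

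(ii) By Lemma \ref{l-ident}, the sets $\{\sR_j(\alpha_0,\beta_0):j=0,1\}$ and $\{\sR_j(\alpha_A,\beta_A):j=0,1\}$ are disjoint. Distinct ergodic laws are mutually singular, and hence linearly independent. Since the $\varphi_j$ determine signed measures, some finite linear combination of them has mean $-1$ under the laws of the first set and mean $1$ under those of the second. Rounding its coefficients gives $g\in\G$ whose means have the same signs.

Apply Lemma \ref{l-exp} to $g$ before the break and to $-g$ after it, with a common constant $c_0$. Take $b\ge2/c_0$, and let $j$ be the candidate with this $g$ and the logarithmic window. For large $n$ we have $w=\lceil b\log n\rceil$. In the training sample, $EZ^j_s\le2ne^{-c_0w}\le2/n$. Since $n/m'\to0$, Markov's inequality shows that candidate $j$ is retained with probability tending to one. Finally, $P\{\bar g(\nu,\nu+w)\le0\}\le n^{-2}$. Hence $\tau^B_m\le\nu+\lceil b\log n\rceil$ with probability tending to one, uniformly in $\nu$.
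\end{proof}

\end{document}
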